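# Gram–Schmidt Is the Worst Channel Rescaling for Polar Identification of Weight Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

The MDIR test of Zhang and Goldstein (2025) detects related language models by matching the polar factor of a weight correlation matrix to a permutation. Its score is unchanged when all channels are multiplied by one constant. We ask how low the score can fall when an adversary who knows the weights chooses a separate constant for each channel. For randomly oriented weights with an arbitrary limiting spectrum, we find the score of every such attack simultaneously, to leading order. For exact copies and for copies with Gaussian noise, the best attack turns the polar decomposition into Gram–Schmidt orthogonalization, and it leaves an explicit positive fraction of the score. For a square Gaussian matrix this fraction is $\sqrt2-\log(1+\sqrt2)=0.5328\ldots$. Without random orientation, rescaling can remove all but $o(1)$ of the score, even at condition number $11.1$.

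## 1. Introduction

**Table 1.** Limiting score per channel for an exact copy of an $m\times n$ Gaussian matrix, computed in Section 4.1. The last column is the level $\sqrt{2\log n!}/n$ above which the $p$-value bound of MDIR is less than one.

| Typical role | $m\times n$ | No attack | Best rescaling | Significance level |
|---|---|---|---|---|
| Unembedding | $128256\times4096$ | 1 | 0.984 | 0.060 |
| Attention V | $4096\times1024$ | 1 | 0.881 | 0.108 |
| Square projection | $4096\times4096$ | 1 | 0.533 | 0.060 |
| MLP Up | $4096\times14336$ | 0.286 | 0.094 | 0.035 |

Many channels of a Transformer can be rescaled without changing its output. A factor applied to a column of the Up matrix of a gated MLP can be cancelled in the Down matrix. A matrix that reads from an RMSNorm can exchange factors with the norm's gains. These maps are not isometries, and they move the polar factor on which MDIR depends.

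### 1.1 Problem Statement

Let $\mathrm{Ortho}(A)$ be obtained from $A$ by replacing every nonzero singular value with $1$. Given weights $E,E'\in\mathbb R^{m\times n}$, MDIR forms $A=E^\top E'$ and computes

$$T(A)=\max_{P\in\mathrm{Perm}(n)}\mathrm{Tr}\big(P^\top\mathrm{Ortho}(A)\big).$$

The adversary releases $E'DP$, where $P$ is a permutation matrix and $D=\mathrm{diag}(d_1,\dots,d_n)$ with $d_k>0$. Since $T(ADP)=T(AD)$, the question is:

> What is $\inf_D T(AD)$, and which rescalings attain it?

The matrix $D$ may depend on $A$, and its condition number is unrestricted.

### 1.2 Taxonomy

**Fingerprinting.** Zhang and Goldstein (2025) prove invariance for scalar $D$ and leave other combinations of transformations open. Zhu et al. (2025) obtain exact $p$-values from permutation symmetry. Thakur and Khoury (2026) and the preprint arXiv:2612.50048 show experimentally that channel rescaling defeats several other fingerprints. We know of no earlier determination of the optimal attack on MDIR.

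**Perturbation Bounds.** For positive definite $A$, the bound of R.-C. Li (1997) gives

$$\|\mathrm{Ortho}(AD)-I\|_F^2\le\|I-F\|_F^2+\|I-F^{-1}\|_F^2,$$

where $F$ is any positive multiple of $A$ or of $D$. Liu, Luo and Xu (2018) refine it. Bounds of this kind are designed for a factor close to a scalar. For a square Gaussian $E$ and the optimal attacks below, the right side is much larger than $n$, so it says nothing about the score.

**Free Probability.** Subordination (Voiculescu, 1993; Biane, 1998) describes sums and products of randomly rotated matrices with limiting spectra. We use the resolvent method of Pastur and Vasilchuk (2000). Those results do not cover our infimum, because $D$ may depend on the rotation and the optimal $D$ spreads over unboundedly many scales.

### 1.3 Our Results

Write $\mathrm{tr}=\frac1n\mathrm{Tr}$. All limits are taken as $n\to\infty$.

**Assumption 1 (Random Orientation).** We have $A=O^\top MO$, where $O$ is Haar distributed on $\mathrm O(n)$ and $M=M_n$ is deterministic. Moreover:

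- the empirical law of the singular values of $M$ converges weakly to a probability measure $\mu$ on $[0,\infty)$;
- $\mathrm{rank}(M)/n\to\alpha:=\mu((0,\infty))>0$;
- $\mathrm{tr}\,M(z+M^\top M)^{-1}\to h(z)\ge0$ for each $z>0$.

By conditioning, $M$ may also be random and independent of $O$, provided these limits hold almost surely. Singular matrices and arbitrarily large outliers are allowed.

Define

$$m_j(z)=\int\frac{\sigma^j\,d\mu(\sigma)}{z+\sigma^2},\qquad g=m_0,\qquad t=m_2=1-zg,\qquad \omega=\frac tg,\qquad q=\frac h{\sqrt{gt}},$$

and

$$J=\int_0^\infty q(z)\,|t'(z)|\,dz .$$

We call $A$ *regular* if $h>0$ and both $h/g$ and $t/h$ are nondecreasing. We call a sequence $D_n$ *dispersed* if the largest number of $\log d_k$ lying in an interval of length one is $o(n)$.

**Theorem 1.** *Under Assumption 1, the following hold in probability.*

1. *$T(AD_n)/n\to J$ for every dispersed sequence $D_n$.*
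2. *If $A$ is regular, then $\inf_DT(AD)/n\to J>0$. Without regularity, this infimum is at least $\frac2\pi J-o(1)$.*
3. *If $\alpha=1$ and $h>0$, then every maximizer in $T(ADP)$ agrees with $P$ on all but $o(n)$ channels, uniformly in $D$ and $P$.*

**Theorem 2.** *Let $E^\top E=O^\top\Lambda O$, with $O$ Haar and $\Lambda$ deterministic and diagonal. Suppose that the spectral law of $\Lambda$ converges weakly to a probability measure $\nu\neq\delta_0$, and that $\mathrm{rank}(\Lambda)/n\to\nu((0,\infty))$.*

1. *(Exact copies.) If $E'=E$, then Assumption 1 holds with $\mu=\nu$ and $h=m_1$, and $A$ is regular. If also $\alpha=1$ and $\nu$ is not a point mass, then $T(AD_n)/n\to J$ only for dispersed sequences.*
2. *(Noisy copies.) Suppose that $\|\Lambda\|$ is bounded and $E'=E+\tau n^{-1/2}N$, where $\tau>0$ and $N$ is an independent standard Gaussian matrix. Then Assumption 1 holds and $A$ is regular.*

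## 2. Motivation

### 2.1 Extreme Rescaling Is Gram–Schmidt

The following observation is classical. Let $A$ be invertible, $D_\varepsilon=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and $V=\mathrm{Ortho}(AD_\varepsilon)$. The matrix $V^\top AD_\varepsilon$ is symmetric positive definite, so $V^\top A$ has positive diagonal and

$$(V^\top A)_{ij}=\varepsilon^{i-j}(V^\top A)_{ji}.$$

As $\varepsilon\to0$, every limit point of $V^\top A$ is therefore upper triangular with positive diagonal. By uniqueness of the QR factorization,

$$\mathrm{Ortho}(AD_\varepsilon)\to Q,\qquad\text{where }A=QR. \tag{1}$$

These scalings are dispersed. Thus, for invertible $A$, the constant $J$ is the limiting score per channel of the Gram–Schmidt basis.

**Key Insight.** Compare a general rescaling with Gram–Schmidt one spectral scale at a time. The adversary can gain by moving weight toward scales where the alignment $q$ is small. To do so it must place many channels at the same scale, which adds a positive term to the score. Regularity ensures that this term is at least as large as the gain.

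## 3. Methodologies

### 3.1 A Uniform Law for All Rescalings

Write $\langle a_k\rangle=\frac1n\sum_ka_k$. The function $t$ decreases strictly from $\alpha$ to $0$. Given $D$, we can therefore define a smooth increasing function $x(z)>0$ and angles $\theta_k(z)$ by

$$\theta_k=\arctan(x/d_k),\qquad\langle\cos^2\theta_k\rangle=t(z). \tag{2}$$

Put $s=x\sqrt\omega$. This function is increasing, because $\omega$ is nondecreasing (Appendix A). Set

$$u_k(D)=\frac2\pi\int_{z=0}^\infty q\,\sin\theta_k\cos\theta_k\;d\log s\ \ge0 .$$

**Theorem 3.** *Under Assumption 1, with $P$ ranging over all signed permutation matrices,*

$$\sup_{D,P}\ \frac1n\Big|\mathrm{Tr}\big(P^\top\mathrm{Ortho}(AD)\big)-\sum_kP_{kk}u_k(D)\Big|\to0\quad\text{in probability.}$$

*In particular, $T(AD)/n=\langle u_k(D)\rangle+o(1)$ uniformly in $D$.*

The proof is in Appendix B. If the maximum defining $T$ is taken over signed permutations, our results also cover negative $d_k$.

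### 3.2 Solving for the Best Attack

Put $\rho=\langle\sin\theta_k\cos\theta_k\rangle$ and $w=\sqrt z\,m_1$. Differentiating (2), and applying Cauchy–Schwarz to it, we get

$$\sin\theta_k\cos\theta_k\,d\log s=d\theta_k+\tfrac12\sin\theta_k\cos\theta_k\,d\log\omega, \tag{3}$$

$$q\rho\le q\sqrt{t(1-t)}=\sqrt z\,h\le w. \tag{4}$$

Appendix A shows that $q\le1$ and $0\le d\log\omega\le d\log z$. It also shows that $w$ vanishes at $0$ and $\infty$ and is integrable against $d\log z$.

**Lemma 1.** *The contribution of $z\notin[z_1,z_2]$ to $\langle u_k\rangle$ tends to $0$ as $z_1\to0$ and $z_2\to\infty$, uniformly in $n$ and $D$.*

*Proof.* By (4), the second term of (3) contributes at most a tail of $\int w\,d\log z$.

For the first term, use $\frac2\pi\phi\le\sin\phi$ on $[0,\pi/2]$. The range $z>z_2$ contributes at most $\langle\cos\theta_k(z_2)\rangle\le\sqrt{t(z_2)}$. The range $z<z_1$ contributes at most $\sqrt{1-t(z_1)}\,\sup_{z<z_1}q$. If $\alpha=1$, the first factor tends to $0$. If $\alpha<1$, the second does, by (4). ∎

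**Lemma 2.** *For $0\le\theta\le\pi/2$ we have $\big|\frac2\pi\theta-\sin^2\theta\big|\le\frac2\pi\sin\theta\cos\theta$.*

*Proof.* The function $\frac2\pi\sin\theta\cos\theta-\frac2\pi\theta+\sin^2\theta$ vanishes at both endpoints. Its derivative $2\sin\theta(\cos\theta-\frac2\pi\sin\theta)$ is first positive and then negative, so the function is nonnegative. Replacing $\theta$ with $\pi/2-\theta$ gives the other inequality. ∎

*Proof of Theorem 1.* Let $\psi=\langle\frac2\pi\theta_k-\sin^2\theta_k\rangle$. Lemma 2 gives $|\psi|\le\frac2\pi\rho$. By (2), $J=\int q\,d\langle\sin^2\theta_k\rangle$ for every $D$. Subtract this from $\langle u_k\rangle$, use (3), and integrate $q\,d\psi$ by parts:

$$\langle u_k\rangle-J=\int_{z_1}^{z_2}\Big(\frac1\pi q\rho\,d\log\omega-\psi\,dq\Big)+\epsilon(z_1,z_2). \tag{5}$$

The remainder consists of the two tails and of boundary terms bounded by $|q\psi|\le w$. By Lemma 1 it tends to $0$, uniformly in $n$ and $D$, as $[z_1,z_2]$ exhausts $(0,\infty)$.

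*Part 1.* We have $\sin\theta_k\cos\theta_k=1/(2\cosh(\log x-\log d_k))$. Summing over unit intervals shows that $\sup_z\rho\to0$ for a dispersed sequence. So the integral in (5) tends to $0$ for fixed $z_1,z_2$. Hence $\langle u_k\rangle\to J$, and Theorem 3 applies.

*Part 2.* Since $h/g=q\sqrt\omega$ and $t/h=\sqrt\omega/q$, regularity gives $|dq|\le\frac12q\,d\log\omega$. Then (5) yields, for every $n$ and $D$,

$$\langle u_k\rangle-J\ \ge\ \frac2\pi\int_0^\infty\rho\,\Big(\frac12q\,d\log\omega-|dq|\Big)\ \ge\ 0. \tag{6}$$

Theorem 3 turns this into the lower bound, and Part 1 gives the upper bound. Without regularity, (3) still gives

$$u_k\ge\frac2\pi\int q\,d\theta_k\ge\frac2\pi\int q\,d\sin^2\theta_k. \tag{7}$$

Averaging over $k$ gives $\langle u_k\rangle\ge\frac2\pi J$.

*Part 3.* We may take $P=I$. Let $S$ be the set of channels moved by a maximizer. Comparing that maximizer with the identity in Theorem 3 gives $\sum_{k\in S}u_k=o(n)$, uniformly in $D$. On the other hand, (7) and (2) give

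$$\sum_{k\in S}u_k\ge\frac2\pi\Big(\min_{[z_1,z_2]}q\Big)\Big(|S|-n(1-t(z_1))-n\,t(z_2)\Big).$$

Since $\alpha=1$, both $1-t(z_1)$ and $t(z_2)$ can be made arbitrarily small. So $|S|=o(n)$. ∎

### 3.3 Exact Copies

*Proof of Theorem 2, Part 1.* Here $M=\Lambda$, so $h=m_1$. The ratios $m_1/m_0$ and $m_2/m_1$ are nondecreasing by (8) in Appendix A, so $A$ is regular.

Now let $\alpha=1$, and suppose that $\nu$ is not a point mass. Then both ratios have positive derivatives. Hence $\frac12q\,d\log\omega-|dq|$ has a positive continuous density with respect to $|dt|$ on $0<t<1$.

Suppose that, along a subsequence, a fraction at least $\delta$ of the $\log d_k$ lie in a unit interval. All values $x>0$ occur in (2). While $\log x$ crosses this interval, both $\rho$ and $|dt/d\log x|=2\langle\sin^2\theta_k\cos^2\theta_k\rangle$ are at least $c\delta$, for an absolute constant $c>0$. So $\rho\ge c\delta$ on an interval of $t$-values of length $c\delta$. The middle half of that interval lies in a fixed compact subset of $(0,1)$. By (6), $\langle u_k\rangle-J$ stays bounded away from zero. ∎

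Part 2 is proved in Appendix C.

## 4. Examples

### 4.1 Gaussian Weights

Let $E'=E$ have independent $\mathcal N(0,1/n)$ entries, with $m/n\to c\in(0,\infty)$. Then $\mu$ is a Marchenko–Pastur law and $\alpha=\min(c,1)$. Put

$$v=\int\frac{\sigma\,d\mu(\sigma)}{\sigma-i\sqrt z}=t+i\sqrt z\,h.$$

The Marchenko–Pastur equation reads $i\sqrt z\,v+(1-v)(c-v)=0$. Dividing by $v$ and taking real parts gives $|v|^2=ct/(1+c-t)$. Therefore

$$q^2=\frac{|v|^2-t^2}{t(1-t)}=\frac{c-t}{1+c-t}.$$

Integrating over $0<t<\alpha$, we obtain

$$\inf_D\frac{T(AD)}n\to f(c)-f(\max(c-1,0)),\qquad f(y)=\sqrt{y(1+y)}-\operatorname{arsinh}\sqrt y .$$

This formula gives Table 1.

### 4.2 Removing Random Orientation

**Theorem 4.** *For $n=b^2\to\infty$ there are matrices $E\in\mathbb R^{n\times n}$ of condition number below $11.1$, and positive diagonal matrices $D$, such that $T(E^\top ED)=o(n)$.*

Since $T(E^\top E)=n$, a bounded condition number cannot replace Assumption 1. The construction is in Appendix D.

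## 5. Conclusion

For randomly oriented copies, channel rescaling lowers the MDIR score to $(J+o(1))n$ and no further. The bound $n!\,e^{-T^2/2}$ reported by MDIR thus remains $e^{-\Theta(n^2)}$. Knowledge of the weights gives the adversary no advantage to leading order, since any dispersed rescaling is optimal.

**Limitation and Future Work.** The results are asymptotic, and we ran no experiments. Random orientation holds at Gaussian initialization and is preserved by training that commutes with channel rotations. For AdamW, and for MLP neurons, it is only a model. For irregular $A$ we locate the infimum only within a factor $2/\pi$. Theorem 4 removes the linear signal, but we do not show that it reaches the significance level of order $\sqrt{n\log n}$.

## Impact Statement

These results describe the MDIR statistic as published. An auditor who anticipates rescaling can also normalize the columns first, which removes $D$ but changes the statistic.

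## A. Mathematical Background

**The Spectral Functions.** If $M=\sum_i\sigma_ia_ib_i^\top$ is a singular value decomposition, then

$$\mathrm{tr}\,M(z+M^\top M)^{-1}=\frac1n\sum_i\frac{\sigma_i\,b_i^\top a_i}{z+\sigma_i^2}.$$

Hence $h\le m_1$, and $q\le1$ by Cauchy–Schwarz. By Vitali's theorem, the finite-$n$ versions of $g,t,h$ converge locally uniformly and their limits are analytic.

For $j=0,1$, the ratio $m_{j+1}/m_j$ is the mean of $\sigma$ under the law proportional to $\sigma^j(z+\sigma^2)^{-1}d\mu$. Under that law,

$$\frac d{dz}\frac{m_{j+1}}{m_j}=-\mathrm{Cov}\Big(\sigma,\frac1{z+\sigma^2}\Big)\ge0. \tag{8}$$

So $\omega=m_2/m_0$ is nondecreasing. Since $\omega/z=t/(1-t)$ decreases, $d\log\omega\le d\log z$. Dominated convergence gives $w(0+)=w(\infty)=0$, and Fubini's theorem gives $\int w\,d\log z=\pi\alpha$.

**Concentration** (Meckes, 2019, Theorem 5.17). Let $O$ be Haar on $\mathrm{SO}(n)$ with $n\ge3$, and let $f$ be $L$-Lipschitz for the Frobenius norm. For an absolute constant $c>0$,

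$$\mathbb P\big(|f(O)-\mathbb Ef(O)|\ge y\big)\le2e^{-cny^2/L^2}. \tag{9}$$

**Random Subspaces.** Write $P_L$ for the orthogonal projection onto a subspace $L$, and $P_S$ for the projection onto a set $S$ of coordinates. The next lemma is the standard volumetric argument behind Kashin's theorem.

**Lemma 3.** *For each $\gamma>0$ there is $c_\gamma>0$ with the following property. If $L\subset\mathbb R^n$ is a uniformly random subspace of any given dimension, then with probability tending to one, $P_{L^\perp}+P_{S^c}\succeq c_\gamma I$ for all $S$ with $|S|+\dim L\le(1-\gamma)n$.*

*Proof.* Let $p=\dim L^\perp\ge\gamma n$. For a fixed unit vector $v$,

$$\mathbb P(\|P_{L^\perp}v\|\le2\delta)\le(2\delta\sqrt{en/p})^p$$

(Dasgupta and Gupta, 2003, Lemma 2.2). For each admissible $S$, take a $\delta$-net of the unit sphere of $\mathbb R^S$ with at most $(3/\delta)^{p-\gamma n}$ points. The probability that some net point has projection at most $2\delta$ is at most $(12\sqrt{e/\gamma}\,\delta^\gamma)^n$. This tends to $0$ for small $\delta$.

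Outside that event, $\|P_{L^\perp}v\|\ge\delta\|v\|$ on every such $\mathbb R^S$. Writing an arbitrary $v$ as $P_Sv+P_{S^c}v$ gives $\delta\|v\|\le\|P_{L^\perp}v\|+2\|P_{S^c}v\|$. Take $c_\gamma=\delta^2/5$. ∎

## B. Proof of Theorem 3

Conditioning on $\det O$ and absorbing a reflection into $M$, we may assume that $O$ is Haar on $\mathrm{SO}(n)$. For $s>0$ define

$$H=A^\top A,\quad B=s^2D^{-2},\quad G=(H+B)^{-1},\quad Y=GB^{1/2},\quad X=AY,\quad\hat t=\mathrm{tr}\,HG .$$

Write $B_k$ for the diagonal entries of $B$. We have $X=sAD(s^2+DHD)^{-1}$. If $r_i$ are the singular values of $AD$, it follows that

$$\mathrm{Ortho}(AD)=\frac2\pi\int_0^\infty X\,d\log s,\qquad\hat t=\frac1n\sum_i\frac{r_i^2}{r_i^2+s^2}. \tag{10}$$

Fix $0<z_1<z_2<\infty$ and put $s_i=s(z_i)$. For $s=s(z)\in[s_1,s_2]$, equation (2) becomes

$$\Big\langle\frac\omega{\omega+B_k}\Big\rangle=t(z),\qquad\sin\theta_k\cos\theta_k=\frac{\sqrt{\omega B_k}}{\omega+B_k}. \tag{11}$$

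All estimates below are uniform in $D$ and in $z\in[z_1,z_2]$.

Let $K=\log n$, and write $O_*(y)$ for a quantity of norm at most $K^{O(1)}y$. Clip the singular values in a full SVD of $M$ to $[1/K,K]$, obtaining $\tilde M$. Put $\tilde A=O^\top\tilde MO$, and let $\tilde H,\tilde G,\tilde Y,\tilde X,\tilde t$ be the objects above with $\tilde A$ in place of $A$.

### B.1 Stability

Let $\Pi=HGB=BGH$ be the parallel sum of $H$ and $B$ (Anderson and Duffin, 1969). It equals $\lim_{\delta\downarrow0}((H+\delta)^{-1}+B^{-1})^{-1}$. For $C\ge1$, call $(A,B)$ *$C$-stable* if $\|G\|,\|\Pi\|\le C$. We have

$$G=GHG+GBG,\qquad\Pi=BGHGB+HGBGH,\qquad XX^\top\preceq AGA^\top\preceq I.$$

So a $C$-stable pair satisfies

$$\|AG\|,\ \|AGB\|,\ \|Y\|,\ \|HY\|,\ \|X\|\le\sqrt C,\qquad\|Xe_k\|\le\sqrt C\min(B_k^{1/2},B_k^{-1/2}). \tag{12}$$

The pair $(\tilde A,B)$ is always $K^2$-stable.

**Lemma 4.** *There is a constant $C$ such that, with probability tending to one, both $(A,B)$ and $(\tilde A,B)$ are $C$-stable for all $D$ and all $s\in[s_1,s_2]$.*

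*Proof.* Choose $\gamma>0$ with $3\gamma\le t\le\alpha-3\gamma$ on $[z_1,z_2]$. On this interval $\omega$ is bounded away from $0$ and $\infty$. By (11), for a small constant $\beta>0$, the sets $S_1=\{k:B_k<\beta\}$ and $S_2=\{k:B_k>1/\beta\}$ satisfy

$$|S_1|\le(\alpha-2\gamma)n,\qquad|S_2|\le(1-2\gamma)n.$$

Let $L_1$ and $L_2$ be the spectral subspaces of $H$ for $[0,\beta)$ and $(1/\beta,\infty)$. If $\beta$ is small enough and $n$ is large, their dimensions are at most $(1-\alpha+\gamma)n$ and $\gamma n$. Lemma 3 therefore applies to both pairs $(L_i,S_i)$. It gives

$$H+B\succeq\beta(P_{L_1^\perp}+P_{S_1^c})\succeq\beta c_\gamma I$$

and, for small $\delta$,

$$(H+\delta)^{-1}+B^{-1}\succeq\tfrac\beta2(P_{L_2^\perp}+P_{S_2^c})\succeq\tfrac\beta2c_\gamma I.$$

For large $n$, the matrix $\tilde H$ has the same subspaces $L_1,L_2$, so the same bounds hold for it. ∎

### B.2 Clipping

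Take two matrices $A_1,A_2$ with the same $B$, and put $\Delta=A_1-A_2$. The resolvent identity and $H_1-H_2=A_1^\top\Delta+\Delta^\top A_2$ give

$$X_1-X_2=(I-A_1G_1A_1^\top)\,\Delta\,Y_2-A_1G_1\,\Delta^\top X_2 . \tag{13}$$

Apply this with $A_1=A$ and $A_2=\tilde A$. Write $|A|=(A^\top A)^{1/2}$. The two matrices share their singular vectors, so

$$\Delta=(I+|A^\top|)\,\Gamma\,(I+|\tilde A|),\qquad\Delta^\top=(I+|A|)\,\Gamma^\top(I+|\tilde A^\top|),$$

where $\Gamma$ has singular values $|(1+\tilde\sigma_i)^{-1}-(1+\sigma_i)^{-1}|\le1/K$.

Note that $(I-AGA^\top)A=AGB$ and $\tilde A^\top\tilde X=\tilde H\tilde Y$. On the event of Lemma 4, (12) therefore bounds the norm of each of

$$(I-AGA^\top)(I+|A^\top|),\quad(I+|\tilde A|)\tilde Y,\quad AG(I+|A|),\quad(I+|\tilde A^\top|)\tilde X$$

by $2\sqrt C$. Similarly, $\hat t-\tilde t=\mathrm{tr}\,Y^\top(H-\tilde H)\tilde Y$, and $H-\tilde H=(I+H)\Gamma'(I+\tilde H)$ with $\|\Gamma'\|\le K^{-2}$. Hence

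$$\|X-\tilde X\|\le8C/K,\qquad|\hat t-\tilde t|\le4C/K^2. \tag{14}$$

### B.3 Expectations

**Lemma 5.** *We have $\mathbb E\tilde t=t(z)+o(1)$. If $1/K\le s/d_k\le K$, then*

$$\mathbb E\tilde Xe_k=(q(z)+o(1))\sin\theta_k\cos\theta_k\;e_k+O_*(1/n).$$

*Proof.* In this proof all matrices are clipped, and we omit the tildes.

*An invariance identity.* Let $F=O^\top F_0O$, where $F_0=O_*(1)$ is deterministic. Put $W=e_ie_j^\top-e_je_i^\top$. Differentiating $\mathbb E[FG]$ along $O\mapsto Oe^{\varepsilon W}$ gives

$$\mathbb E\big([F,W]G-FG[H,W]G\big)=0.$$

Multiply on the left by $e_i^\top/n$ and sum over $i$, using

$$\sum_ie_i^\top Z_1WZ_2=e_j^\top\big(\mathrm{Tr}(Z_1)Z_2-Z_1^\top Z_2\big).$$

Since $j$ is arbitrary, we obtain, in operator norm,

$$\mathbb E[FG]=\mathbb E\big[(\mathrm{tr}\,F-\mathrm{tr}\,HFG)\,G+(\mathrm{tr}\,FG)\,HG\big]+O_*(1/n).$$

The normalized traces are $O_*(n^{-1/2})$-Lipschitz in $O$. By (9), their standard deviations are $O_*(1/n)$. Writing $\varphi(F)=\mathbb E\,\mathrm{tr}\,FG$, we get

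$$\mathbb E[FG]=(\mathrm{tr}\,F-\varphi(HF))\,\mathbb EG+\varphi(F)\,\mathbb E[HG]+O_*(1/n). \tag{15}$$

*Solving the identity.* Put

$$\bar g=\varphi(I),\qquad\bar t=\varphi(H),\qquad\bar\omega=\bar t/\bar g\in[K^{-2},K^2],\qquad\bar z=(1-\bar t)/\bar g>0.$$

By (11), $\bar g\ge\langle(K^2+B_k)^{-1}\rangle\ge t(z_2)/K^2$ for large $n$. So dividing by $\bar g$ preserves our error terms.

Taking $F=I$ in (15) gives $\mathbb E[HG]=\bar\omega\,\mathbb EG+O_*(1/n)$. Since $HG+BG=I$, it follows that

$$\mathbb EG=(\bar\omega+B)^{-1}+O_*(1/n),\qquad\mathbb E[FG]=c_F\,\mathbb EG+O_*(1/n), \tag{16}$$

where $c_F=\mathrm{tr}\,F-\varphi(HF)+\bar\omega\varphi(F)$.

Taking traces gives $c_F=\varphi(F)/\bar g+O_*(1/n)$. Comparing the two expressions for $c_F$ yields $\varphi((H+\bar z)F)=\mathrm{tr}\,F+O_*(1/n)$. Now replace $F$ with $(H+\bar z)^{-1}F$:

$$\varphi(F)=\mathrm{tr}\,F(H+\bar z)^{-1}+O_*(1/n). \tag{17}$$

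*Identifying $\bar z$.* Let $g_n,t_n,h_n,\omega_n$ be the spectral functions of $\tilde M$. They converge locally uniformly to $g,t,h,\omega$, because clipping changes the integrands by $O(1/K)$. Define

$$\Psi(y)=t_n(y)-\Big\langle\frac{\omega_n(y)}{\omega_n(y)+B_k}\Big\rangle.$$

Equation (11) gives $\Psi(z)=o(1)$.

Equation (17), with $F=I$ and $F=H$, gives $\bar t=t_n(\bar z)+o(1)$ and $\bar\omega/\omega_n(\bar z)=1+o(1)$. Equation (16) gives $\bar t=\bar\omega\bar g=\langle\bar\omega/(\bar\omega+B_k)\rangle+o(1)$. Thus $\Psi(\bar z)=o(1)$ as well.

Since $t_n$ decreases and $\omega_n$ is nondecreasing,

$$|t_n(\bar z)-t_n(z)|\le|\Psi(\bar z)-\Psi(z)|=o(1).$$

The limit $t$ is strictly decreasing, so $\bar z=z+o(1)$. Hence $\bar t=t+o(1)$ and $\bar\omega=\omega+o(1)$. Also $c_A=h/g+o(1)=q\sqrt\omega+o(1)$, by (17) with $F=A$. Finally, substitute (16) into $\mathbb EXe_k=B_k^{1/2}\,\mathbb E[AG]e_k$ and use (11). ∎

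### B.4 Uniform Concentration

Let $I_k=[s_1,s_2]\cap[d_k/K,\,d_kK]$, and define

$$\Phi=\sum_k\int_{I_k}e_k^\top P^\top\tilde Xe_k\;d\log s.$$

**Lemma 6.** *In probability, $\sup_{D,P}|\Phi-\mathbb E\Phi|=o(n)$ and $\sup_B|\tilde t-\mathbb E\tilde t|=o(1)$.*

*Proof. Fixed parameters.* Apply (13) to the clipped matrices for two rotations $O_1,O_2$. Then $\|\Delta\|_F\le2K\|O_1-O_2\|_F$, and

$$\|X_1-X_2\|_F\le\|\Delta Y_2\|_F+K\|\Delta^\top A_2Y_2\|_F.$$

Since $dG/d\log s=-2YY^\top$, we have

$$\int_0^\infty Y_2Y_2^\top\,d\log s=\tfrac12H_2^{-1}\preceq K^2I,$$

however widely the $d_k$ are spread. Hence $\int_0^\infty\|X_1-X_2\|_F^2\,d\log s=O_*(\|O_1-O_2\|_F^2)$.

The intervals $I_k$ have total logarithmic length at most $2n\log K$. By Cauchy–Schwarz, $\Phi$ is $O_*(\sqrt n)$-Lipschitz. Then (9) gives

$$\mathbb P(|\Phi-\mathbb E\Phi|>\varepsilon n)\le2\exp\big(-\varepsilon^2n^2/K^{O(1)}\big). \tag{18}$$

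This holds for any intervals $I_k\subset[d_k/K,d_kK]$.

*A finite net.* Substituting $s=d_ky$ turns the $k$-th term of $\Phi$ into

$$\int_{a_k}^{b_k}e_k^\top P^\top\tilde A\tilde Ge_k\,dy,\qquad B_j=y^2d_k^2/d_j^2,\qquad[a_k,b_k]\subset[1/K,K].$$

For two diagonal matrices $B$ and $B'$,

$$\tilde G-\tilde G'=\tilde G(I+B)\big[(I+B)^{-1}-(I+B')^{-1}\big](I+B')\tilde G'.$$

Also $\tilde G(I+B)=I+\tilde G(I-\tilde H)=O_*(1)$. So $\tilde G$ is an $O_*(1)$-Lipschitz function of $(I+B)^{-1}$.

Sort the numbers $\log d_j$. Cap each consecutive gap at $\log n$, and round it down to a multiple of $n^{-2}$. Each $\log(d_k/d_j)$ then either moves by at most $1/n$, or keeps its sign and has modulus at least $\log n-1$ both before and after. In either case the corresponding entry of $(I+B)^{-1}$ moves by $O_*(1/n)$.

Round $a_k,b_k$ to a grid of mesh $1/n$ as well. These changes alter $\Phi$ by $O_*(1)$ for every $O$. They leave $e^{O(n\log n)}$ choices of parameters, including $P$ and the ordering. A union bound in (18) proves the first claim.

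The function $n\tilde t$ is also $O_*(\sqrt n)$-Lipschitz in $O$. A grid of mesh $1/n$ for the entries of $(I+B)^{-1}$ proves the second claim in the same way. ∎

### B.5 Completion of the Proof

By the SVD of $AD$, the part of (10) with $s\notin[s_1,s_2]$ has nuclear norm at most

$$\frac2\pi\sum_{r_i>0}\Big(\arctan\frac{r_i}{s_2}+\arctan\frac{s_1}{r_i}\Big)\le n\sqrt{\hat t(s_2)}+n\sqrt{\mathrm{rank}(A)/n-\hat t(s_1)}.$$

Here we used $\frac2\pi\phi\le\sin\phi$ and Cauchy–Schwarz. By (14) and Lemmas 5 and 6, the right side equals

$$n\big(\sqrt{t(z_2)}+\sqrt{\alpha-t(z_1)}+o(1)\big)$$

uniformly in $D$.

On $[s_1,s_2]$, work on the event of Lemma 4. Restricting column $k$ to $I_k$, for every $k$, changes the trace against $P^\top$ by $O(n/K)$, by (12). Replacing $X$ with $\tilde X$ then changes it by $O(n\log K/K)$, by (14). What remains is $\frac2\pi\Phi$.

On $[z_1,z_2]$ we have $\sin\theta_k\cos\theta_k=O(\min(s/d_k,d_k/s))$, by (11). Lemmas 5 and 6 therefore give

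$$\frac2\pi\Phi=\sum_kP_{kk}\,\frac2\pi\int_{z_1}^{z_2}q\sin\theta_k\cos\theta_k\,d\log s+o(n),$$

uniformly in $D$ and $P$. Let $n\to\infty$, and then let $z_1\to0$ and $z_2\to\infty$ using Lemma 1. ∎

## C. Regularity under Gaussian Noise

We prove Part 2 of Theorem 2. In law, $A=O^\top MO$ with $M=\Lambda+\tau\Lambda^{1/2}Z$. Here $Z$ is an $n\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, independent of $O$.

**The Limiting Equations.** The calculation is of a standard type (see Hachem et al., 2007). Fix $z=y^2$ with $y>0$, and put

$$\mathcal G=\begin{pmatrix}yI&M\\-M^\top&yI\end{pmatrix}^{-1}.$$

Then $\mathcal G_{22}=y(z+M^\top M)^{-1}$ and $\mathrm{tr}\,\mathcal G_{21}=\mathrm{tr}\,M(z+M^\top M)^{-1}$.

Let $\mathcal W$ be the part of $\mathcal G^{-1}$ that is linear in $Z$. Gaussian integration by parts gives

$$\mathbb E[\mathcal W\mathcal G]=\tau^2\,\mathbb E\big[\mathrm{diag}\big(\mathrm{tr}(\mathcal G_{22})\Lambda,\ \mathrm{tr}(\Lambda\mathcal G_{11})I\big)\,\mathcal G\big]+O(1/n).$$

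By the Gaussian Poincaré inequality, all these normalized traces have variance $O(n^{-2})$. We may therefore replace them by their means, and their fluctuations vanish almost surely. This gives

$$\mathbb E\mathcal G=\begin{pmatrix}y(I+\tau^2g\Lambda)&\Lambda\\-\Lambda&(\zeta/y)I\end{pmatrix}^{-1}+O(1/n),$$

where $g=\mathbb E\,\mathrm{tr}\,\mathcal G_{22}/y$ and $\zeta=z+\tau^2y\,\mathbb E\,\mathrm{tr}\,\Lambda\mathcal G_{11}\ge z$. The inverse has norm at most $1/y$, since the inverted matrix has symmetric part at least $yI$.

Pass to a subsequence along which $g$ and $\zeta$ converge. Put

$$p=\tau^2\zeta g,\qquad\chi(\lambda)=\zeta+p\lambda+\lambda^2,\qquad k_j=\int\frac{\lambda^j}{\chi(\lambda)}\,d\nu(\lambda).$$

Inverting the $2\times2$ blocks gives

$$h=k_1>0,\qquad g=k_0+\tau^2gk_1,\qquad\zeta=z+\tau^2\zeta k_1.$$

Together with $\zeta k_0+pk_1+k_2=1$, these equations yield

$$p=\tau^2\!\int\frac{\zeta+p\lambda}{\chi}\,d\nu,\qquad zg=\zeta k_0,\qquad\frac th=p+\frac{k_2}{k_1},\qquad\frac gh=\frac{k_0}{k_1}+\frac p\zeta . \tag{19}$$

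**Uniqueness.** Write the first equation as $p=f(\zeta,p)$. The function $f$ is positive, bounded, concave and increasing in both variables. So the equation has a unique solution $p(\zeta)$. At this solution,

$$\zeta f_\zeta+pf_p=\tau^2\int\frac{(\zeta+p\lambda)\lambda^2}{\chi^2}\,d\nu<p.$$

Hence $f_p<1$, and $p'=f_\zeta/(1-f_p)$ satisfies $0\le p'<p/\zeta$.

It follows that $g=p/(\tau^2\zeta)$ is strictly decreasing in $\zeta$, while

$$zg=\int\big(1+(p/\zeta)\lambda+\lambda^2/\zeta\big)^{-1}d\nu$$

is nondecreasing. So $z$ is a positive, strictly increasing function of $\zeta$, and the subsequential limit is unique.

Since $\|M\|$ is almost surely bounded, convergence of $g$ gives weak convergence of the singular value law. As $z\to0$ we have $\zeta\to0$, so $\mu(\{0\})=\lim zg=\nu(\{0\})$. Also $\mathrm{rank}\,M=\mathrm{rank}\,\Lambda$ almost surely. This verifies Assumption 1.

**Monotonicity.** Because $0\le p'<p/\zeta$, the function

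$$\Big(\frac{d\log\chi}{d\zeta}\Big)^{-1}=\frac{\zeta+p\lambda}{1+p'\lambda}+\frac{\lambda^2}{1+p'\lambda}$$

is increasing in $\lambda$. As in (8), for $j=0,1$,

$$\frac d{d\zeta}\frac{k_{j+1}}{k_j}=-\mathrm{Cov}\Big(\lambda,\frac{d\log\chi}{d\zeta}\Big)\ge0,$$

under the law proportional to $\lambda^j\chi^{-1}d\nu$. By (19), $t/h$ is nondecreasing and $g/h$ is nonincreasing. So $A$ is regular. ∎

## D. Proof of Theorem 4

Choose $W_1,\dots,W_b\in\mathrm O(b)$ such that, for $i\ne j$, every entry of $W_iW_j^\top$ is $O(\sqrt{\log b/b})$. Independent Haar matrices have this property with positive probability, by a union bound over the entries.

Let $\mathsf C\in\mathrm O(n)$ be the block cyclic shift with block $W_iW_{i+1}^\top$ in position $(i,i+1)$, where indices are taken modulo $b$. For $0<|j|<b$, every entry of $\mathsf C^j$ is $O(\sqrt{\log b/b})$. Deleting block $(b,1)$ gives a strictly upper triangular matrix $\mathsf N$ with $\|\mathsf N\|\le1$ and $\|\mathsf C-\mathsf N\|_F=\sqrt b$.

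Let $\ell=2.4048\ldots$ be the first zero of the Bessel function $\mathsf J_0$. Set

$$R=e^{\ell\mathsf N},\qquad E=(R^\top R)^{1/4}.$$

Since $\|R^{\pm1}\|\le e^\ell$, the condition number of $E$ is at most $e^\ell<11.1$. The matrix $R$ is upper triangular with unit diagonal, so $E^\top E=\mathrm{Ortho}(R)^\top R$ is a QR factorization. By (1), it suffices to show that $\max_P|\mathrm{Tr}(P\,\mathrm{Ortho}(R))|=o(n)$.

We have $\|R-e^{\ell\mathsf C}\|_F\le\ell e^\ell\sqrt b$, and both matrices have least singular value at least $e^{-\ell}$. R.-C. Li (1995) proved that, for invertible $A_1,A_2$,

$$\|\mathrm{Ortho}(A_1)-\mathrm{Ortho}(A_2)\|_F\le\frac{2\|A_1-A_2\|_F}{\sigma_{\min}(A_1)+\sigma_{\min}(A_2)}.$$

So replacing $R$ with $e^{\ell\mathsf C}$ changes each trace by $O(\sqrt{nb})=o(n)$.

Finally, $\mathsf C$ is normal. The generating function of the Bessel functions gives

$$\mathrm{Ortho}(e^{\ell\mathsf C})=e^{\ell(\mathsf C-\mathsf C^{-1})/2}=\sum_{j\in\mathbb Z}\mathsf J_j(\ell)\,\mathsf C^j .$$

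The coefficients are absolutely summable, and $\mathsf J_0(\ell)=0$. All entries of this matrix therefore tend to zero uniformly, so its trace against any permutation is $o(n)$. ∎
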